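\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\tp}{^{\top}}
\newcommand{\Q}{\mathbf{Q}_n}
\newcommand{\Lc}{\mathcal{L}_{n,r}}
\newcommand{\Dc}{\mathcal{D}_n}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{Alternating minimization for Factor Analysis finds a local minimum for almost every covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least squares approximation of a covariance matrix by a positive semidefinite matrix of bounded rank plus a nonnegative diagonal matrix is studied. Ciccone, Ferrante and Zorzi proposed an alternating minimization algorithm for this task and stated that it converges to a local minimum under four hypotheses on the run and its limit. We show that these hypotheses are not sufficient: they can all hold while an open set of initial conditions is attracted by a saddle point. We then prove that, for almost every covariance matrix, none of them is needed. The unmodified algorithm converges linearly, either to an exact decomposition or to a strict local minimum, and in the second case we determine the rate exactly. The initial condition need not be random: it can be zero, or any prescribed matrix for which the first low rank iterate has the maximal allowed rank. The main step is a monodromy argument showing that the iterates depend on the data in a nondegenerate way, whatever the sequence of active constraints.
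\end{abstract}

\section{Introduction}

Factor Analysis explains the correlations among $n$ variables by means of $r<n$ common factors. In matrix terms, a covariance matrix $\Sigma$ has to be approximated by $L+D$, where $L\succeq0$ has rank at most $r$ and $D\succeq0$ is diagonal. Ciccone, Ferrante and Zorzi \cite{CFZ} minimize the Frobenius norm of the residual with respect to $L$ and $D$ in turn, starting from a diagonal matrix $D_0$. Their main result, \cite[Proposition 5.1]{CFZ}, asserts convergence to a local minimum under hypotheses which concern the whole run and its limit, and so cannot be verified in advance. It gives no rate.

In this work we dispense with those hypotheses. Theorem \ref{main} states that, for all $1\le r<n$, the algorithm converges linearly to a local minimum
\begin{itemize}
\item for \emph{every} $D_0$ and almost every $\Sigma\succ0$ such that $\Sigma-D_0$ has at least $r$ positive eigenvalues; in particular, for $D_0=0$ and almost every $\Sigma\succ0$;
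\item for almost every $\Sigma\succ0$ and almost every $D_0$ such that $\Sigma-D_0$ has a positive eigenvalue.
\end{itemize}
No damping, added noise, incoherence or closeness to an exact factor model is required. Two examples show that ``almost every $\Sigma$'' cannot be replaced by ``every $\Sigma$'', even with a random start, and that ``local'' cannot be replaced by ``global''. The first one also disproves \cite[Proposition 5.1]{CFZ} as stated.

The difficulty lies in the constraint $D\succeq0$. A single step can map an open set of initial conditions into a face of the orthant, so that the randomness of $D_0$ is partly lost and the usual proof of saddle avoidance breaks down. We show that the randomness of $\Sigma$ is not lost.

Section \ref{prelim} formulates the problem and reviews earlier results. Section \ref{algo} collects the elementary properties of the algorithm, and Section \ref{examples} contains the two examples. The convergence analysis occupies Section \ref{conv}. Lastly, Section \ref{altproj} compares the result with the theory of alternating projections.

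\subsection{Notation}
The space of real symmetric $n\times n$ matrices is $\Q$, with inner product $\langle X,Y\rangle=\tr(XY)$. Its complexification, the space of complex symmetric matrices, is $\Q^{\mathbb C}$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The eigenvalues of $M\in\Q$ are $\lambda_1(M)\ge\dots\ge\lambda_n(M)$. For a diagonal $D$ we set $\supp D=\{i:D_{ii}\ne0\}$. For $J\subseteq\{1,\dots,n\}$, $\mathbf D_J$ is the space of real diagonal matrices with support in $J$, and $\Pi_J$ keeps the diagonal entries indexed by $J$ and sets all other entries to zero. We write $e_i$ for the coordinate vectors, $\one$ for the vector of ones, and $dG(M)[Y]$ for the derivative of a map $G$ at $M$ in the direction $Y$. ``Null'' and ``almost every'' refer to Lebesgue measure. A sequence converges \emph{linearly} if its distance from the limit is $O(q^k)$ for some $q<1$.

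\section{Problem Definition and Previous Results}\label{prelim}

Throughout, $1\le r<n$. Let $\Lc$ be the set of positive semidefinite matrices of rank at most $r$, and $\Dc$ the set of positive semidefinite diagonal matrices. Given $\Sigma\succ0$, the minimum residual problem, see \cite{HJ,CFZ}, is
\begin{equation}\label{problem}
\min_{L\in\Lc,\ D\in\Dc}F(L,D),\qquad F(L,D):=\|\Sigma-L-D\|^2 .
\end{equation}
Decomposition problems of this type are NP-hard in general \cite{TVX}. The algorithm of \cite{CFZ} starts from $D_0\in\Dc$ and computes
\begin{equation}\label{iter}
L_k\in\argmin_{L\in\Lc}F(L,D_{k-1}),\qquad D_k=\argmin_{D\in\Dc}F(L_k,D),\qquad k\ge1 .
\end{equation}
Any infinite sequence satisfying \eqref{iter} is called a \emph{run}. According to \cite[Proposition 5.1]{CFZ}, a run converges to a local minimum $(L^*,D^*)$ provided that
\begin{itemize}
\item[(H1)] $F(L_k,D_{k-1})-F(L_k,D_k)$ decays faster than $k^{-2q}$ for some $q>1$;
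\item[(H2)] $\Sigma-D^*$ has $n$ distinct eigenvalues;
\item[(H3)] $L^*$ has rank $r$;
\item[(H4)] the tangent space of $\Lc$ at $L^*$ contains no nonzero diagonal matrix.
\end{itemize}
By a dimension count, (H4) is never satisfied when $(n-r)(n-r+1)<2n$.

Up to the sign constraints, \eqref{iter} is the classical iterated principal axis method, and it is closely related to HeteroPCA \cite{ZCW}; see \cite{LS} for these connections. The guarantees of \cite{ZCW} require an incoherent low rank signal which dominates the noise. Those of Ha and Barber \cite{HB} rest on restricted convexity and a good initialization. Yeon and Anitescu \cite{YA} study the iteration, without the constraint $D\succeq0$, around an exact decomposition.

Results of a different kind concern the avoidance of saddle points from a random start. The method of Lee et al.\ \cite{Lee} combines a local stable manifold with the fact that the iteration map pulls null sets back to null sets. Mu\c{s}at and Boumal \cite{MB} isolate the latter property and handle an adaptive choice among countably many maps, each of which enjoys it. We borrow this general scheme, but the map $D_{k-1}\mapsto D_k$ does not have the property. Nouiehed, Lee and Razaviyayn \cite{NLR} showed that projected gradient descent can indeed reach a strict saddle with positive probability. The closest positive result is due to Davis and Drusvyatskiy \cite{DD}: on generic weakly convex semialgebraic problems, randomly initialized proximal methods converge only to local minimizers, once the iteration map $S$ is replaced by $(1-\alpha)\mathrm{id}+\alpha S$ with $\alpha$ sufficiently small. For problem \eqref{problem} we shall need neither this damping nor the random start.

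\section{The Algorithm and its Stationary Pairs}\label{algo}

Put $M_k:=\Sigma-D_k$. The nearest points of $\Lc$ to $M\in\Q$ are the matrices $\sum_{a\le r}\max(\lambda_a,0)v_av_a\tp$, where $v_1,\dots,v_n$ is an orthonormal basis with $Mv_a=\lambda_av_a$ and $\lambda_a=\lambda_a(M)$. The second step of \eqref{iter} reads $(D_k)_{ii}=\max((\Sigma-L_k)_{ii},0)$. It is a projection onto a convex set, so for $k\ge2$
\begin{equation}\label{descent}
F(L_k,D_k)+\|D_k-D_{k-1}\|^2\le F(L_k,D_{k-1})\le F(L_{k-1},D_{k-1}).
\end{equation}
Since $0\le(D_k)_{ii}\le\Sigma_{ii}$ for $k\ge1$, every run is bounded.

\begin{lemm}\label{rank}
Along every run, $D_k\ne0$ for $k\ge1$, and the rank of $L_k$ is nondecreasing.
\end{lemm}
\begin{proof}
The first claim follows from $\tr L_k\le\sum_{a\le r}\lambda_a(\Sigma)<\tr\Sigma$. For the second, let $m=\rank L_k\ge1$, let $\lambda=\lambda_m(M_{k-1})>0$, and let $P$ be the orthogonal projector onto the range of $L_k$. Then $M_{k-1}-L_k\preceq\lambda(I-P)$, whence $(D_k)_{ii}\le(D_{k-1})_{ii}+\lambda(1-P_{ii})$. A unit vector $y$ in the range of $P$ has $y_i^2\le P_{ii}$, so
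\[
y\tp M_ky\ge\lambda-\lambda\sum_i(1-P_{ii})y_i^2\ge\lambda\sum_iy_i^4>0 .
\]
Thus $M_k$ has at least $m$ positive eigenvalues.
\end{proof}

A pair $(L,D)$ is \emph{stationary} if the constant sequence $(L,D)$ is a run. By \eqref{descent}, $D_k-D_{k-1}\to0$, so all cluster points of a run are stationary. For a stationary pair we write $M=\Sigma-D$ and $R=\Sigma-L-D$. Then
\[
RL=0,\qquad R_{ii}\le0,\qquad R_{ii}D_{ii}=0\quad(1\le i\le n).
\]
If $\lambda_{r+1}(M)\le0$, then $R\preceq0$ and $\|R\|^2=\langle R,\Sigma\rangle\le0$. Therefore
\begin{equation}\label{posres}
R\ne0\quad\Longrightarrow\quad\lambda_r(L)=\lambda_r(M)\ge\lambda_{r+1}(M)=\lambda_1(R)>0 .
\end{equation}

We shall need the spectral truncation for complex matrices as well. Let $\Oc\subset\Q^{\mathbb C}$ be the open set of matrices having $r$ eigenvalues, counted with multiplicity, whose real parts are strictly larger than those of the other $n-r$. We call these eigenvalues \emph{leading} and define
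\begin{equation}\label{T}
T(M):=\frac1{2\pi\iu}\oint z(zI-M)^{-1}dz,\qquad M\in\Oc,
\end{equation}
where the contour encloses exactly the leading eigenvalues. The map $T$ is holomorphic and positively homogeneous. If $M\in\Oc$ is real and $\lambda_r(M)>0$, then $T(M)$ is the unique nearest point of $\Lc$. Differentiating \eqref{T} at such a matrix gives
\begin{equation}\label{dT}
v_a\tp dT(M)[Y]v_b=\omega_{ab}\,v_a\tp Yv_b,\qquad
\omega_{ab}=\omega_{ba}=\begin{cases}1&a,b\le r,\\ \lambda_a/(\lambda_a-\lambda_b)&a\le r<b,\\ 0&a,b>r.\end{cases}
\end{equation}
Hence the operator
\[
H_J(M):\mathbf D_J\to\mathbf D_J,\qquad H_J(M)W:=\Pi_J\,dT(M)[W],
\]
is self-adjoint and positive semidefinite. When $M=\Sigma-D$ is such a matrix, the reduced cost $\varphi(D):=\min_{L\in\Lc}F(L,D)=\sum_{b>r}\lambda_b(M)^2$ is smooth near $D$, with
\begin{equation}\label{hess}
\partial\varphi/\partial D_{ii}=-2(M-T(M))_{ii},\qquad\nabla^2\varphi|_{\mathbf D_J}=2(\mathrm{id}-H_J(M)).
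\end{equation}

A stationary pair with $R\ne0$ and $J=\supp D$ is called \emph{nondegenerate} if
\begin{itemize}
\item[(N1)] $\lambda_r(M)>\lambda_{r+1}(M)$;
\item[(N2)] $R_{ii}<0$ for all $i\notin J$;
\item[(N3)] $1$ is not an eigenvalue of $H_J(M)$.
\end{itemize}
We then denote by $\rho$ the largest eigenvalue of $H_J(M)$; note that $J\neq\emptyset$ by Lemma \ref{rank}. If $\rho<1$, then by \eqref{hess} and (N2) the second order sufficient conditions hold for $\varphi$ on $\Dc$ at $D$. Since $L$ is the unique minimizer of $F(\cdot,D)$, the pair is then a strict local minimum of \eqref{problem}. If $\rho>1$, then by \eqref{hess} and the continuity of $T$ it is not a local minimum.

\section{Two Examples}\label{examples}

The first example shows that neither (H1)--(H4) nor a random start rules out saddle points.

\begin{propo}\label{saddle}
For $n=5$ and $r=1$ there are $\Sigma\succ0$ and a nonempty open set of initial conditions whose runs satisfy \textup{(H1)--(H4)} and converge to a pair which is not a local minimum.
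\end{propo}
\begin{proof}
Let $x=(2,2,1,1,1)\tp$ and $S=xx\tp+R$, where
\[
R=\begin{pmatrix}0&-6&4&4&4\\-6&0&4&4&4\\4&4&0&-8&-8\\4&4&-8&0&-8\\4&4&-8&-8&0\end{pmatrix}
+\theta\begin{pmatrix}0&0&1&-1&0\\0&0&1&-1&0\\1&1&0&0&-4\\-1&-1&0&0&4\\0&0&-4&4&0\end{pmatrix}.
\]
Note that $Rx=0$. For $\theta=0$, $S$ has the eigenvalue $11$ on $x$, the eigenvalue $6$ on $e_1-e_2$, the eigenvalue $-22$ on $(3,3,-4,-4,-4)\tp$, and the eigenvalue $8$ on the plane $Z=\{z:z_1=z_2=z_3+z_4+z_5=0\}$. So $T(S)=xx\tp$ for small $\theta$.

Identify diagonal matrices with vectors, and put $p=e_1+e_2$, $q=e_3+e_4+e_5$, $J=\{1,\dots,5\}$ and $H=H_J(S)$. For $\theta=0$, formula \eqref{dT} yields
\[
H(e_1-e_2)=\tfrac85(e_1-e_2),\quad H|_Z=\tfrac23\,\mathrm{id},\quad Hp=\tfrac{120p+8q}{363},\quad Hq=\tfrac{12p+25q}{363}.
\]
Thus $H$ has an eigenvalue larger than one, it has operator norm less than one on $V=\{w:w_1=w_2\}$, and $(Hq)_1>0$. Fix a small $\theta\ne0$ for which these three facts persist. The second matrix in $R$ induces on $Z$ the indefinite form $8z_5(z_4-z_3)$, so we may also assume that the eigenvalues of $S$ are distinct.

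Let $g(W)=\Pi_J(T(S+W)-xx\tp)$, so that $g(0)=0$ and $dg(0)=H$. As $S$ is invariant under the exchange of the first two coordinates, $g$ preserves $V$. Choose an open ball $B$ about $0$, and $\kappa<1$, such that $S+W$ has a simple positive largest eigenvalue on $B$ and $\|g(W)\|\le\kappa\|W\|$ on $B\cap V$. The upper left $2\times2$ block of $S$ is positive definite, so $S+c\diag(q)\succ0$ for some $c>0$. Take $t\in(0,c)$ with $tq\in B$ and $g(tq)_1>0$, and then $\tau\in(0,g(tq)_1)$. Define
\[
D^*=\diag(\tau p+cq),\qquad\Sigma=S+D^*\succ0 .
\]
In the variable $W_k=D^*-D_k$, the algorithm on $B$ is $W_{k+1}=\min(D^*,g(W_k))$, entrywise. In particular $\|W_{k+1}\|\le\|g(W_k)\|$. For all $W_0$ in a full neighborhood of $tq$ we have $D_0\succ0$, $g(W_0)\in B$, and the first two entries of $g(W_0)$ exceed $\tau$. Hence $W_1\in B\cap V$. From then on $W_k$ stays in $B\cap V$ and tends to zero linearly.

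The limit $(xx\tp,D^*)$ is not a local minimum, by \eqref{hess}. Conditions (H1)--(H3) are clear. Finally, if $xw\tp+wx\tp$ is diagonal, then $w_i/x_i=-w_j/x_j$ for all $i\ne j$, so $w=0$. This is (H4).
\end{proof}

The proof in \cite{CFZ} replaces a displacement of $L^*$ by its tangential part. The discarded normal part is of second order, but its inner product with a nonzero residual can decide the sign of the second variation.

The second example shows that the limit can fail to be a global minimum on an open set of data. Take $n=6$, $r=1$, $D_0=0$ and, in $3\times3$ blocks, $\Sigma=(4\one\one\tp+8I)\oplus(5\one\one\tp+I)$. Then $L_k=h_k\one\one\tp\oplus0$ and $D_k=(12-h_k)I\oplus6I$ for $k\ge1$, where $h_0=12$ and $h_{k+1}=(h_k+8)/3$. The limit has cost $150$, whereas $L=0\oplus5\one\one\tp$ achieves the cost $96$. Every $M_k$ has a simple largest eigenvalue, and the limit is attracting, with $\rho=2/3$. Hence all nearby pairs $(\Sigma,D_0)$ also lead to a minimum which is not global.

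\section{Convergence analysis}\label{conv}

We first show that, for generic $\Sigma$, a run can miss the local minima only if $M_k$ enters a fixed null subset of $\Q$. This part adapts familiar tools: generic nondegeneracy in semialgebraic optimization \cite{DIL2}, transversality \cite{DIL1}, and the cone argument of stable manifold theory \cite{HPS}. The new ingredient comes in Section \ref{data}, where we prove that $M_k$ avoids any given null set for almost every $\Sigma$.

\subsection{The tail of a run}

Call $\Sigma\succ0$ \emph{regular} if
\begin{itemize}
\item[(R1)] whenever $\Sigma=L+D$ with $L\in\Lc$ and $D\in\Dc$, the only $Y\in\Q$ with $YL=0$ and $\Pi_{\supp D}Y=0$ is $Y=0$;
\item[(R2)] every stationary pair with $R\ne0$ is nondegenerate.
\end{itemize}

\begin{lemm}\label{generic}
Almost every $\Sigma\succ0$ is regular.
\end{lemm}
\begin{proof}
We use the following standard facts \cite{BCR,vdD}. Sets defined by first order formulas in polynomial inequalities are semialgebraic. A semialgebraic set is null or has nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is $C^1$ on a dense open subset.

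If the lemma is false, these facts provide an open ball of matrices $\Sigma$ and, on it, a $C^1$ selection $\Sigma\mapsto(L,D,R)$ of offending pairs and their residuals. After shrinking the ball, the rank of $L$, the zero patterns of $D$ and $R$, and the first violated condition among (R1), (N1), (N2), (N3) are constant. The derivatives of the selection in a direction $E\in\Q$ satisfy
\[
E=\dot L+\dot D+\dot R,\qquad\dot L\in\mathcal T:=\{XL+LX\tp:X\in\mathbb R^{n\times n}\},\qquad\dot D\in\mathbf D_{\supp D}.
\]
If (R1) is violated, then $R\equiv0$, and the offending $Y\neq0$ is orthogonal to $\dot L$ and $\dot D$, hence to every $E$. This is absurd.

Suppose now that $R\ne0$, and put $K=\{i:R_{ii}=0\}\supseteq\supp D$. At a given point of the ball, call a triple $(L',D',R')\in\mathcal T\times\mathbf D_K\times\Q$ \emph{admissible} if
\[
\Pi_KR'=0,\qquad R'L+RL'=0,
\]
and call $E'=L'+D'+R'$ its sum. The derivatives of the selection are admissible, so every matrix of $\Q$ is such a sum. For two admissible triples with $L'=X_1L+LX_1\tp$ and $L''=X_2L+LX_2\tp$, the relation $RL=0$ gives
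\[
\langle R',L''\rangle=2\tr(R'LX_2\tp)=-2\tr(RX_1LX_2\tp).
\]
This is symmetric in the two triples, and $\langle R',D''\rangle=0$. Therefore
\begin{equation}\label{sym}
\langle R',E''\rangle=\langle R'',E'\rangle .
\end{equation}

The matrix $R$ has no zero column. Otherwise $Re_i=0$, and so $R\Sigma e_i=0$, throughout the ball. Take $E=ye_i\tp+e_iy\tp$. All derivatives of $R$ are orthogonal to $E$, so by \eqref{sym} the derivative of $R$ in the direction $E$ vanishes. Differentiating $R\Sigma e_i=0$ in that direction gives $Ry=0$. As $y$ is arbitrary, this contradicts $R\ne0$.

It follows that \emph{an admissible triple is determined by its sum}. Indeed, if $E'=0$, then $R'=0$ by \eqref{sym}. Hence $RD'=-RL'=0$, so $D'=0$ and $L'=0$. We can now exclude the three remaining cases.

The triple $(L,0,0)$ is admissible. So at $\Sigma+tL$ the selection has low rank part $(1+t)L+o(t)$ and residual $R+o(t)$. By \eqref{posres}, (N1) cannot fail on the whole ball.

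If $i\in K\setminus\supp D$, the triple $(0,e_ie_i\tp,0)$ is admissible, hence is a derivative of the selection. This contradicts $D_{ii}\equiv0$, so (N2) holds and $K=\supp D$.

Finally, let $H_K(M)W=W$ and $L'=dT(M)[W]$. Differentiating $(M-T(M))T(M)=0$ shows that $(L',-W,W-L')$ is admissible. Its sum is zero, so $W=0$ and (N3) holds.
\end{proof}

Once the support of $D_k$ has settled on a set $J$, the matrices $M_k$ evolve under the map
\[
\Phi_J(M):=M-\Pi_J(M-T(M)),
\]
which does not involve $\Sigma$.

\begin{lemm}\label{cone}
Let $M^*\in\Oc\cap\Q$ with $\lambda_r(M^*)>0$, let $H=H_J(M^*)$ and $\theta>0$. Write $\Delta=\Delta^++\Delta^-$ for the splitting of $\mathbf D_J$ according to the eigenvalues of $H$ which are $>\theta$ and $\le\theta$. Every sufficiently small ball $B\subset\Q$ about $M^*$ has the following property. If two orbits of $\Phi_J$ stay in $B$, and their difference satisfies $\Delta_0\in\mathbf D_J$ and $\|\Delta_k\|=o(\theta^k)$, then $\|\Delta_k^+\|\le\|\Delta_k^-\|$ for all $k$.
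\end{lemm}
\begin{proof}
We may assume that $H$ has eigenvalues above $\theta$. Let $\alpha$ be the smallest of them and let $0<4\eta<\alpha-\theta$. If $M-M'\in\mathbf D_J$, then $\Phi_J(M)-\Phi_J(M')=\Pi_J(T(M)-T(M'))$. So $\Delta_k\in\mathbf D_J$ for all $k$ and, if $B$ is small,
\begin{equation}\label{lin}
\|\Delta_{k+1}-H\Delta_k\|\le\eta\|\Delta_k\| .
\end{equation}
If $\|\Delta_k^+\|>\|\Delta_k^-\|$, then
\[
\|\Delta_{k+1}^+\|\ge(\alpha-2\eta)\|\Delta_k^+\|>(\theta+2\eta)\|\Delta_k^+\|\ge\|\Delta_{k+1}^-\| .
\]
By induction $\|\Delta^+_{k+l}\|\ge\theta^l\|\Delta_k^+\|>0$ for all $l$, which contradicts $\|\Delta_k\|=o(\theta^k)$.
\end{proof}

For a convergent run we set $\kappa:=\limsup_k\|D_k-D^*\|^{1/k}$.

\begin{lemm}\label{linear}
If $\Sigma$ is regular, every run converges linearly to a stationary pair $(L^*,D^*)$. If $\Sigma\ne L^*+D^*$, then $\kappa\le\rho$, and $M_{k+1}=\Phi_J(M_k)$ for all large $k$, where $J=\supp D^*$.
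\end{lemm}
\begin{proof}
Put $R_k=\Sigma-L_k-D_k$ and $R_k'=\Sigma-L_k-D_{k-1}$. Then \eqref{descent} reads
\[
\|R_k\|^2+\|R_k'-R_k\|^2\le\|R_k'\|^2\le\|R_{k-1}\|^2 .
\]
Suppose first that $R_k\to0$. We claim that $\|R_k\|\le q\|R_k'\|$ for some $q<1$ and all large $k$. If not, along a subsequence $R_k/\|R_k'\|$ and $R_k'/\|R_k'\|$ have a common limit $Y\ne0$, and $(L_k,D_k)$ tends to an exact decomposition $(L,D)$. Since $R_k'L_k=0$ and $\Pi_{\supp D_k}R_k=0$, the matrix $Y$ violates (R1). So $R_k$, $R_k'$ and $D_k-D_{k-1}$ decay linearly. Hence $D_k$ and $L_k=\Sigma-D_k-R_k$ converge linearly.

Otherwise $\|R_k\|$ has a positive limit, and every cluster point $(L^*,D^*)$ is nondegenerate. By (N1) and (N2), near $D^*$ one iteration is the map $D\mapsto\Pi_J(\Sigma-T(\Sigma-D))$. Its derivative on $\mathbf D_J$ at $D^*$ is $H=H_J(M^*)$, where $M^*=\Sigma-D^*$. By (N3), $D^*$ is an isolated fixed point, hence an isolated cluster point of $(D_k)$. The sequence is bounded and its increments tend to zero, so it converges to $D^*$. For large $k$ we then have $D_k\in\mathbf D_J$ and $M_{k+1}=\Phi_J(M_k)$.

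Apply Lemma \ref{cone} with $\theta=1$ to a tail of $\Delta_k=M_k-M^*$. It gives $\|\Delta_k\|\le2\|\Delta_k^-\|$, and so $\|\Delta_{k+1}^-\|\le(\beta+o(1))\|\Delta_k^-\|$. Here $\beta$ is the largest eigenvalue of $H$ below $1$, or $0$ if there is none. Thus $\kappa\le\beta<1$ and $\beta\le\rho$. The sequence $L_{k+1}=T(M_k)$ converges linearly as well.
\end{proof}

\begin{lemm}\label{nullset}
There is a Borel null set $\mathcal S\subset\Q$, depending only on $n$ and $r$, with the following property. If $\Sigma$ is regular, and a run satisfies $\Sigma\ne L^*+D^*$ and $M_k\notin\mathcal S$ for all $k$, then $\kappa=\rho<1$.
\end{lemm}
\begin{proof}
Fix $J\ne\emptyset$ and a rational $\theta\in(0,1)$. Let $\mathcal X$ be the set of $M^*\in\Oc\cap\Q$ with $\lambda_r(M^*)>0$ such that $H=H_J(M^*)$ has an eigenvalue above $\theta$ and does not have the eigenvalue $1$. To each $M^*\in\mathcal X$ attach an open ball $B$ as in Lemma \ref{cone}, for which \eqref{lin} holds with $\eta$ smaller than the distance from $1$ to the spectrum of $H$. Let $\mathcal S_B$ be the Borel set of matrices whose $\Phi_J$-orbit stays in $B$ and converges to a point of $B$ with error $o(\theta^k)$.

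Take two points of $\mathcal S_B$ with difference $\Delta_0\in\mathbf D_J$. By \eqref{lin}, the difference $\Delta$ of their limits satisfies $\|\Delta-H\Delta\|\le\eta\|\Delta\|$, so $\Delta=0$. Lemma \ref{cone} then gives $\|\Delta_0^+\|\le\|\Delta_0^-\|$. Hence $\mathcal S_B$ contains at most one point of each line parallel to a fixed top eigenvector of $H$, and it is null by Fubini's theorem. Countably many of the balls cover $\mathcal X$. Let $\mathcal S$ be the union of the corresponding sets $\mathcal S_B$, over all $J$ and $\theta$.

For a run as in the statement, Lemma \ref{linear} gives $\kappa<1$ and $\kappa\le\rho$. If $\kappa<\rho$, choose a rational $\theta$ with $\kappa<\theta<\min(\rho,1)$, and let $J=\supp D^*$. Then $\Sigma-D^*\in\mathcal X$, and $M_k\in\mathcal S$ for large $k$, a contradiction.
\end{proof}

\subsection{Dependence of the iterates on the covariance matrix}\label{data}

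Fix $D_0$ and arbitrary nonempty sets $J_1,\dots,J_k\subseteq\{1,\dots,n\}$. We prescribe these sets as the supports of $D_1,\dots,D_k$ and let $\Sigma$ be complex. That is, we put $\Omega_0=\Q^{\mathbb C}$, $G_0(\Sigma)=\Sigma-D_0$ and, for $1\le j\le k$,
\begin{equation}\label{G}
\Omega_j=\{\Sigma\in\Omega_{j-1}:G_{j-1}(\Sigma)\in\Oc\},\qquad
G_j(\Sigma)=\Sigma-\Pi_{J_j}\bigl(\Sigma-T(G_{j-1}(\Sigma))\bigr).
\end{equation}
The map $G_j$ is holomorphic on the open set $\Omega_j$. Our aim is to show that $\det dG_k$ does not vanish identically on any connected component of $\Omega_k$. The next lemma treats one component. We do not know whether $\Omega_k$ is connected, and the other components will be reached through Galois theory.

When $D_0=0$, every $L\in\Oc$ with $T(L)=L$ lies in $\Omega_k$ and satisfies $G_j(L)=L$ for all $j$. This applies to the real positive semidefinite matrices of rank $r$, which form a connected set.

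\begin{lemm}\label{jac}
Let $D_0=0$. There is a real orthogonal projector $P$ of rank $r$ at which $dG_0,\dots,dG_k$ are all invertible.
\end{lemm}
\begin{proof}
Each $\det dG_j$ is analytic on the connected manifold of these projectors. It is therefore enough to find a suitable projector for each $j$ separately, and we may take $j=k$.

The map $dG_k(P)$ leaves off-diagonal entries unchanged, so its kernel consists of diagonal matrices $\diag(\delta)$. By \eqref{dT}, $dT(P)[Y]=PY+YP-PYP$. Hence $dG_j(P)[\diag(\delta)]=\diag(\delta_j)$, where $\delta_0=\delta$ and
\[
\delta_j=H\delta_{j-1}\ \text{ on }J_j,\qquad\delta_j=\delta\ \text{ off }J_j,\qquad(Hy)_i:=2P_{ii}y_i-\sum_lP_{il}^2y_l .
\]
Let $U_j=J_{j+1}\cap\dots\cap J_k$, with $U_k=\{1,\dots,n\}$. These sets are nested, so after renumbering the coordinates each is an initial segment of $\{1,\dots,n\}$, possibly empty. For small $\epsilon>0$ take
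\[
P=ww\tp+\sum_{a=2}^re_ae_a\tp,\qquad w=\sqrt{1-(n-r)\epsilon}\;e_1+\sqrt\epsilon\sum_{i>r}e_i .
\]
With constants depending only on $n$ and $k$, here and below,
\begin{equation}\label{rows}
(Hy)_i=y_i+O(\epsilon\|y\|)\quad(i\le r),\qquad(Hy)_i=\epsilon(2y_i-y_1)+O(\epsilon^2\|y\|)\quad(i>r).
\end{equation}
Assume $\delta_k=0$. We prove by downward induction on $j$ that
\begin{equation}\label{claim}
\|\delta_j|_{U_j}\|+\|\delta|_{U_j^c}\|=O(\epsilon\|\delta_j\|).
\end{equation}
This is trivial for $j=k$. Suppose that it holds for some $j\ge1$. We have $U_{j-1}=U_j\cap J_j$, and $\delta=\delta_j$ on $U_j\setminus J_j$. Therefore
\begin{equation}\label{outer}
\|\delta|_{U_{j-1}^c}\|=O(\epsilon\|\delta_j\|).
\end{equation}
Since $J_j^c\subseteq U_{j-1}^c$, all entries of $\delta_j$ outside $J_j\setminus U_j$ are $O(\epsilon\|\delta_j\|)$. For small $\epsilon$ it follows that $\|\delta_j\|\le2\|(H\delta_{j-1})|_{U_j^c}\|$. By \eqref{rows},
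\begin{equation}\label{size}
\|\delta_j\|=O(\|\delta_{j-1}\|)\ \text{ always},\qquad\|\delta_j\|=O(\epsilon\|\delta_{j-1}\|)\ \text{ if }|U_j|\ge r .
\end{equation}
Now let $i\in U_{j-1}$, so that $(H\delta_{j-1})_i=(\delta_j)_i=O(\epsilon\|\delta_j\|)$. If $i\le r$, then \eqref{rows} and \eqref{size} give $(\delta_{j-1})_i=O(\epsilon\|\delta_{j-1}\|)$. If $i>r$, then $|U_j|>r$, and they give $2(\delta_{j-1})_i-(\delta_{j-1})_1=O(\epsilon\|\delta_{j-1}\|)$. In this case $1\in U_{j-1}$, so again $(\delta_{j-1})_i=O(\epsilon\|\delta_{j-1}\|)$. Together with \eqref{outer} and \eqref{size}, this proves \eqref{claim} for $j-1$.

For $j=0$, \eqref{claim} says that $\|\delta\|=O(\epsilon\|\delta\|)$. Thus $\delta=0$ if $\epsilon$ is small.
\end{proof}

Next we construct a loop which exchanges a leading eigenvalue of $G_j$ with a nonleading one, while all earlier iterates remain in $\Oc$. This is possible near a matrix with a nilpotent part, where each iteration strongly amplifies perturbations.

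\begin{lemm}\label{swap}
Let $D_0=0$ and $0\le j<k$. Let $\mathcal V$ be the component of $\Omega_{j+1}$ containing the real positive semidefinite matrices of rank $r$. There is a loop in $\Omega_j$, based at a point of $\mathcal V$, along which the spectrum of $G_j$ consists of four disjoint, continuously varying groups of sizes $r-1$, $1$, $1$, $n-r-1$. At the base point the first two groups are the leading eigenvalues. The loop exchanges the second and third groups and takes each of the other two to itself.
\end{lemm}
\begin{proof}
For $0\le\gamma\le n-1$ let $x=(\iu\sqrt{n-1-\gamma},1,\dots,1)\tp$, so that $x\tp x=\gamma$. Let $P'$ be a real orthogonal projector of rank $r-1\le n-2$ with $P'e_1=P'\one=0$, and put $L=P'+xx\tp$. For $\gamma>0$ this matrix is diagonalizable, with eigenvalues $1$ ($r-1$ times), $\gamma$, and $0$ ($n-r$ times). Hence $L\in\Oc$ and $T(L)=L$. As $L$ is real for $\gamma=n-1$, it belongs to $\mathcal V$ for all $\gamma\in(0,n-1]$.

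Now let $\gamma\to0$. The resolvent
\[
(zI-L)^{-1}=\frac Iz+\frac{P'}{z(z-1)}+\frac{xx\tp}{z(z-\gamma)}
\]
is $O(\gamma^{-2})$ outside the discs $|z|<\gamma/3$, $|z-\gamma|<\gamma/3$ and $|z-1|<1/3$, and it is $O(1)$ on the boundary of the last one. If $\|Y\|=O(\gamma^4)$, each disc thus contains as many eigenvalues of $L+Y$ as of $L$, and $L+Y\in\Oc$. Integrate the Neumann series in \eqref{T} over the boundaries of the last two discs. With $Q=I-P'-xx\tp/\gamma$ this gives
\[
T(L+Y)=L+Y-QYQ+O(\gamma^{-4}\|Y\|^2),
\]
and consequently
\begin{equation}\label{amp}
\gamma^2\bigl(T(L+Y)-L\bigr)=-(x\tp Yx)\,xx\tp+O(\gamma\|Y\|).
\end{equation}

Let $c$ be the value at $\gamma=0$ of $\prod_{l=1}^j\bigl(-\sum_{i\in J_l}x_i^4\bigr)$. There all $x_i^4$ are positive, and the sets $J_l$ are nonempty, so $c\ne0$. For complex $\zeta$ with $|\zeta|\le1$ define
\[
\Sigma_\zeta=L+\gamma^{2j+2}Z_0,\qquad Z_0=(\zeta/c)\,e_ne_n\tp .
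\]
By \eqref{G}, \eqref{amp} and induction on $l\le j$, we have $\Sigma_\zeta\in\Omega_l$ and $G_l(\Sigma_\zeta)=L+\gamma^{2(j-l)+2}Z_l$, where
\[
Z_l=-(x\tp Z_{l-1}x)\,\Pi_{J_l}(xx\tp)+O(\gamma)\qquad(1\le l\le j),
\]
uniformly in $\zeta$. In particular, $G_j(\Sigma_\zeta)=L+\gamma^2Z_j$ with $Z_j=O(1)$ and $x\tp Z_jx=\zeta+O(\gamma)$.

As $\gamma\to0$, exactly $r-1$ eigenvalues of this matrix tend to $1$. To locate the others, let $|w|=3$ and $N=\gamma wI-P'$. Then $N^{-1}=O(1/\gamma)$ and $N^{-1}x=x/(\gamma w)$, so
\begin{align*}
\det\bigl(\gamma wI-G_j(\Sigma_\zeta)\bigr)&=\det(N-\gamma^2Z_j)\,\bigl(1-x\tp(N-\gamma^2Z_j)^{-1}x\bigr)\\
&=(-1)^{r-1}\gamma^{n-r+1}\bigl(w^{n-r-1}(w^2-w-\zeta)+O(\gamma)\bigr).
\end{align*}
By the maximum principle the last estimate holds for all $|w|\le3$. By Rouch\'e's theorem, the other $n-r+1$ eigenvalues, divided by $\gamma$, tend to the roots of $w^{n-r-1}(w^2-w-\zeta)$, uniformly in $\zeta$.

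Fix $\gamma$ small. For real $\zeta\in[-3/16,0]$, one root lies in $[3/4,1]$ and the others lie in $[0,1/4]$. So $\Sigma_\zeta\in\Omega_{j+1}$ on this segment, and $\Sigma_{-3/16}\in\mathcal V$. Along the loop $\zeta=-\frac14+\frac1{16}e^{2\pi\iu t}$, $0\le t\le1$, the nonzero roots are $\frac12\pm\frac14e^{\pi\iu t}$. They stay away from each other and from $0$, and they are exchanged. The corresponding loop $\Sigma_\zeta$ has the required properties.
\end{proof}

The following proof uses the classical fact that monodromy permutations belong to the Galois group; see \cite{Harris}.

\begin{lemm}\label{dominant}
For every $D_0$ and all nonempty $J_1,\dots,J_k$, the function $\det dG_k$ does not vanish identically on any connected component of $\Omega_k$.
\end{lemm}
\begin{proof}
\emph{Step 1.} We first assume $D_0=0$ and find $\Sigma_*\in\Omega_k$ such that:
\begin{itemize}
\item[(A)] $dG_k(\Sigma_*)$ is invertible;
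\item[(B)] for each $j<k$, $G_j(\Sigma_*)$ has distinct eigenvalues, and its set $C$ of leading eigenvalues can be carried to any set of $r$ of its eigenvalues by a loop in $\Omega_j$ along which the eigenvalues of $G_j$ stay distinct.
\end{itemize}
Take $P$ from Lemma \ref{jac}, and a complex ball $B\subset\Omega_k$ about $P$ on which every $G_j$ is biholomorphic onto its image. The discriminant of the characteristic polynomial of $G_j$ is not identically zero on $B$. Its zeros therefore form a proper analytic subset $\mathcal A_j$ of the component of $\Omega_j$ containing $B$. Removing such a subset leaves connected open sets connected, and loops can be moved off it by arbitrarily small perturbations. Choose $\Sigma_*\in B$ outside all the $\mathcal A_j$. Then (A) holds.

Fix $j<k$. Let $\Gamma$ be the group of permutations of the eigenvalues of $G_j(\Sigma_*)$ induced by loops in $\Omega_j\setminus\mathcal A_j$. Write $P=\sum_{a\le r}u_au_a\tp$, with $u_1,\dots,u_n$ a real orthonormal basis. The open set $G_j(B)$ contains $\sum_a\mu_au_au_a\tp$ for all complex $\mu$ near $(1,\dots,1,0,\dots,0)$. Start from such a $\mu$ with distinct entries, and let $a,b\le r$ or $a,b>r$. Exchange $\mu_a$ and $\mu_b$ along a short path with distinct entries, and then rotate $u_a,u_b$ by a right angle in their plane. The rotation preserves $P$, so we obtain a loop in $G_j(B)$ which transposes the two eigenvalues. Pull these loops back to $B$ and join them to $\Sigma_*$ by a path in $B\setminus\mathcal A_j$. Leading eigenvalues remain leading along any path in $\Omega_{j+1}$. Hence $\Gamma$ contains all permutations preserving $C$.

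Next, move the loop of Lemma \ref{swap} off $\mathcal A_j$ and join it to $\Sigma_*$ inside $\mathcal V\setminus\mathcal A_j$. This gives an element of $\Gamma$ which changes exactly one member of $C$. So the $\Gamma$-orbit of $C$ contains every set obtained from $C$ by changing one member. The same is then true with $C$ replaced by any set in its orbit. The orbit thus consists of all sets of size $r$, which is (B).

\emph{Step 2.} Properties (A) and (B) are open conditions along finitely many compact loops, so they persist for all sufficiently small $D_0$. Replacing $(\Sigma,D_0)$ by $(\tau\Sigma,\tau D_0)$, with $\tau>0$, multiplies every $G_j$ by $\tau$. Hence a point $\Sigma_*$ with (A) and (B) exists for every $D_0$.

\emph{Step 3.} Let $\mathcal U$ be any component of $\Omega_k$. Let $\mathbb K_j$ be the field generated over $\mathbb C$ by the entries of $\Sigma,G_1,\dots,G_j$, viewed as germs at $\Sigma_*$. Let $\mathbb K_j'$ be the field generated by the same entries, viewed as functions on $\mathcal U$. We show by induction that there is an isomorphism $\iota_j:\mathbb K_j\to\mathbb K_j'$ over $\mathbb C$ which matches corresponding entries. For $j=0$ both fields are the field of rational functions of $\Sigma$.

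Suppose that $\iota_j$ is given, with $j<k$. The eigenvalues $\mu_1,\dots,\mu_n$ of $G_j$ are holomorphic germs at $\Sigma_*$, and they generate over $\mathbb K_j$ a splitting field $\mathbb E$ of the characteristic polynomial. Analytic continuation along a loop as in (B) permutes these germs. It fixes $\mathbb K_j$, because $G_1,\dots,G_j$ are single-valued on $\Omega_j$. So the Galois group of $\mathbb E/\mathbb K_j$ is transitive on the sets of $r$ eigenvalues.

The discriminant is nonzero in $\mathbb K_j$, hence also in $\mathbb K_j'$. At a point of $\mathcal U$ where it does not vanish, the eigenvalue germs of $G_j$ generate a splitting field $\mathbb E'$ over $\mathbb K_j'$. Extend $\iota_j$ to an isomorphism $\mathbb E\to\mathbb E'$. After composing with an element of the Galois group, we may assume that it maps the leading eigenvalues to the leading eigenvalues. On both sides
\[
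T(G_j)=\sum_{a\text{ leading}}\mu_a\prod_{b\ne a}\frac{G_j-\mu_bI}{\mu_a-\mu_b}.
\]
So the isomorphism matches the entries of $T(G_j)$ and, by \eqref{G}, those of $G_{j+1}$. Its restriction to $\mathbb K_{j+1}$ is $\iota_{j+1}$.

By (A), the $n(n+1)/2$ upper triangular entries of $G_k$ are algebraically independent in $\mathbb K_k$, hence in $\mathbb K_k'$. The latter field is algebraic over $\mathbb K_0'$, so these entries form a transcendence basis of it. Every entry $s$ of $\Sigma$ is therefore algebraic over the field which they generate. Differentiating its minimal equation expresses $ds$ as a linear combination of the differentials of the entries of $G_k$, on a dense open subset of $\mathcal U$. Thus $dG_k$ is invertible at some point of $\mathcal U$.
\end{proof}

We now return to real matrices and to the actual algorithm.

\begin{lemm}\label{avoid}
Let $D_0\in\Dc$ and let $\mathcal Z\subset\Q$ be null. For almost every $\Sigma\succ0$ with $\lambda_r(\Sigma-D_0)>0$, the run from $D_0$ is unique and $M_k\notin\mathcal Z$ for all $k\ge0$.
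\end{lemm}
\begin{proof}
Enlarge $\mathcal Z$ by the null set of matrices with a repeated eigenvalue; a run avoiding $\mathcal Z$ is then the only run. Suppose that $\lambda_r(\Sigma-D_0)>0$ and that some run meets $\mathcal Z$, for the first time at step $k$. By Lemma \ref{rank}, $\lambda_r(M_j)>0$ for all $j$, and the sets $J_j=\supp D_j$, $j\geq1$, are nonempty. For $j<k$ the spectrum of $M_j$ is simple, so $L_{j+1}=T(M_j)$. With these sets in \eqref{G} we obtain $\Sigma\in\Omega_k$ and $G_k(\Sigma)=M_k\in\mathcal Z$.

There are countably many choices of $k,J_1,\dots,J_k$. It thus suffices to show that each set $\Q\cap G_k^{-1}(\mathcal Z)$ is null. A holomorphic function which is not identically zero on a connected open set has a null set of real zeros. By Lemma \ref{dominant}, the real map $G_k:\Omega_k\cap\Q\to\Q$ is therefore a local diffeomorphism outside a null set. Such a map pulls null sets back to null sets.
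\end{proof}

\subsection{The main result}

\begin{theo}\label{main}
Let $1\le r<n$, and consider the following property of $(\Sigma,D_0)$.
\begin{itemize}
\item[\textup{(P)}] Every run from $D_0$ converges linearly to a local minimum $(L^*,D^*)$ of \eqref{problem}. Either $\Sigma=L^*+D^*$, or the minimum is strict and nondegenerate and
\[
\limsup_{k\to\infty}\|D_k-D^*\|^{1/k}=\rho<1,
\]
where $\rho$ is the largest eigenvalue of $H_{\supp D^*}(\Sigma-D^*)$.
\end{itemize}
\textup{(a)} For every $D_0\in\Dc$, \textup{(P)} holds for almost every $\Sigma\succ0$ with $\lambda_r(\Sigma-D_0)>0$. In particular, for $D_0=0$ it holds for almost every $\Sigma\succ0$.

\noindent\textup{(b)} For almost every $\Sigma\succ0$, \textup{(P)} holds for almost every $D_0\in\Dc$ with $\lambda_1(\Sigma-D_0)>0$.
\end{theo}
\begin{proof}
Let $\mathcal Z$ be the union of the set $\mathcal S$ of Lemma \ref{nullset} and the set of matrices with a repeated eigenvalue. By Lemma \ref{generic} we may assume that $\Sigma$ is regular. By Lemmas \ref{linear} and \ref{nullset}, and the last paragraph of Section \ref{algo}, a run has the properties in (P) if its limit is an exact decomposition or if a tail of $(M_k)$ avoids $\mathcal Z$. Part (a) now follows from Lemma \ref{avoid}.

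For (b) we have to deal with the initial steps in which the rank is less than $r$. Equip $\Q\times\Dc$ with the measure $\nu$ which, on each set $\Q\times\{D\in\Dc:\supp D=J\}$, is the Lebesgue measure of $\Q\times\mathbf D_J$. Let $\mathcal B_0$ be the set of $(\Sigma,D)$ with $\Sigma\succ0$ and $\lambda_r(\Sigma-D)>0$ for which a run from $D$ meets $\mathcal Z$. It is a Borel set, since the iteration is single-valued and continuous off $\mathcal Z$. By Lemma \ref{avoid} and Fubini's theorem, $\nu(\mathcal B_0)=0$.

Let $\mathcal E$ be the set of $(\Sigma,D)$ such that $\Sigma\succ0$ and $M=\Sigma-D$ satisfies $\lambda_1(M)>0\ge\lambda_r(M)$. On $\mathcal E$ the low rank step returns the positive part $M_+\succeq M$, so no entry of $D$ increases. If $\supp D=J$, the iteration map $\Theta:\mathcal E\to\Q\times\Dc$ is therefore the composition of
\begin{equation}\label{first}
(\Sigma,D)\mapsto\bigl(\Sigma,\Pi_J(\Sigma-M_+)\bigr)\in\Q\times\mathbf D_J
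\end{equation}
with the map which replaces the negative entries of the second component by zero. On each orthant the latter map is a coordinate projection onto a face, so it pulls $\nu$-null sets back to null subsets of $\Q\times\mathbf D_J$.

Outside a null subset of $\Q\times\mathbf D_J$, the matrix $M$ is invertible, its spectrum is simple, and $v_1$ has no zero entry. At such a point of $\mathcal E$, formula \eqref{dT} applies to $M\mapsto M_+$, with $r$ replaced by the number of positive eigenvalues. The derivative of the second component of \eqref{first} with respect to $D$ has the quadratic form $W\mapsto\sum_{a,b}\omega_{ab}(v_a\tp Wv_b)^2$. Here $\omega_{ab}\ge0$ and $\omega_{1b}>0$ for all $a,b$. So the form vanishes only if $Wv_1=0$, that is, if $W=0$. Thus \eqref{first} is a local diffeomorphism at almost all points concerned, and $\Theta$ pulls $\nu$-null sets back to $\nu$-null sets.

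Define $\mathcal B_{l+1}=\Theta^{-1}(\mathcal B_l)$. The union $\mathcal B$ of all the $\mathcal B_l$ is $\nu$-null, and in particular Lebesgue null. Let $(\Sigma,D_0)\notin\mathcal B$, with $\Sigma$ regular and $\lambda_1(\Sigma-D_0)>0$. By Lemma \ref{rank}, $\lambda_1(M_k)>0$ for all $k$. If the run stays in $\mathcal E$ forever, its limit is an exact decomposition by \eqref{posres}. Otherwise it leaves $\mathcal E$ at a point with $\lambda_r(M_k)>0$ which is not in $\mathcal B_0$, and it avoids $\mathcal Z$ from then on. In both cases (P) holds, and Fubini's theorem gives (b).
\end{proof}

\begin{rem}
The sample covariance of $N>n$ observations with a joint density is almost surely positive definite and has a density. For such an input, (P) holds with probability one if $D_0=0$. It also does if, given $\Sigma$, the matrix $D_0$ is drawn from any density on the box $0\le D_{ii}\le\Sigma_{ii}$. Sampled Gaussian data as in \cite[Section 4]{CFZ} are of this kind. The population need not follow a factor model.
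\end{rem}

\begin{rem}
Theorem \ref{main} says nothing about a prescribed null family of inputs, such as the correlation matrices. It does apply if their off-diagonal entries have a joint density and an independent diagonal perturbation with a density, however small, is added. In (a) the matrix $D_0$ is fixed before $\Sigma$, so a deterministic rule such as $(D_0)_{ii}=\Sigma_{ii}$ is not covered. This is also the reason for the condition in (b): if $\Sigma\preceq D_0$, then $L_1=0$ and $(D_1)_{ii}=\Sigma_{ii}$.
\end{rem}

\section{Comparison with Alternating Projection Theory}\label{altproj}

As observed in \cite[Section 6]{CFZ}, the matrices $L_k$ and $M_k$ are alternating projections between $\Lc$ and the convex set $\Sigma-\Dc$. Local linear convergence near a transversal intersection was proved by Lewis and Malick \cite{LM} for manifolds, and by Drusvyatskiy, Ioffe and Lewis \cite{DIL1} for closed sets. The latter paper also shows that transversality is generic for semialgebraic sets. Condition (R1) and the first half of Lemma \ref{linear} are a version of these results for our setting.

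For small $r$ and generic $\Sigma$, however, the two sets are disjoint. Arguments based on the Kurdyka--\L{}ojasiewicz inequality still apply to alternating projections and their proximal variants under suitable conditions \cite{ABRS,ZL,Noll}, but they lead to a critical point. Proposition \ref{saddle} shows that this point may be a saddle for an open set of initial conditions. Theorem \ref{main} shows that, for almost all data, the limit locally minimizes the distance between the two sets.

\section{Conclusions}

For almost every covariance matrix, alternating minimization started at zero, or at random in the natural box, converges linearly to a local minimum of the minimum residual problem. This holds at every rank and requires no assumption on the run. The exceptional set of covariance matrices cannot be removed, and the minimum need not be global. It remains open whether the same conclusion holds for almost every correlation matrix, or for starting rules such as diagonal deletion.

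\end{document}
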